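# The exact exponent of stagewise ridge approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stagewise ridge process approximates a function on the $d$-dimensional ball by adding one planar wave at a time. The profile of each wave is fitted to the current residual and is never revised. If the directions are chosen greedily, this is gridge approximation, or projection pursuit. Maiorov, Oskolkov and Temlyakov proved that it matches polynomial approximation for functions of moderate smoothness. For analytic functions they obtained a much weaker estimate.

We prove that no choice of directions avoids this loss. On the class of functions whose polynomial approximations decay like $e^{-n^\alpha}$, the least possible error after $N$ steps is $\exp(-N^{\gamma+o(1)})$, where $\gamma=\alpha/(d-1+\min(\alpha,1))$. Unrestricted sums of $N$ waves attain the exponent $\alpha/(d-1)$. In particular, a typical analytic function needs essentially as many steps as an equally accurate polynomial has coefficients.

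In the disc we also show that the doubling condition of Maiorov, Oskolkov and Temlyakov is necessary, and that for $\alpha>1$ the greedy directions give a worse exponent than the optimal ones.

## 0.1 Ridge, gridge and stagewise approximation. Main results

Fix $d\ge2$. Let $\mathcal B$ and $\mathcal S$ be the unit ball and the unit sphere of $\mathbb R^d$, each with its normalized Lebesgue measure $\mu$. All functions in $\mathcal L^2(\mathcal B)$ are real, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to this space. We write $E_n[f]$ for the distance from $f$ to the polynomials of degree $\le n$, and $\sigma_N[f]$ for its distance to the sums of $N$ planar waves $W(\mathbf x\cdot\theta)$, $\theta\in\mathcal S$. Positive constants $c,C$ may depend on $d$ and on other parameters declared fixed.

Let $P_\theta$ be the orthogonal projector onto the planar waves with direction $\theta$. A sequence $\Theta=(\theta_0,\dots,\theta_{N-1})$ generates the *stagewise process*
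$$f_0=f,\qquad f_{j+1}=f_j-P_{\theta_j}f_j. \tag{1}$$
Maiorov, Oskolkov and Temlyakov [13] call it profile-greedy. *Gridge approximation*, which is the projection pursuit of Friedman and Stuetzle [5], is the case where $\theta_j$ maximizes the Radon compass $\|P_\theta f_j\|^2$. Its error $\|f_N\|$, on any branch, is denoted by $\mathcal R^{\rm gr}_N[f]$. We introduce the *best stagewise approximation*
$$\mathcal R_N^*[f]:=\inf_{\Theta\in\mathcal S^N}\|f_N\|,\qquad\text{so that}\qquad \sigma_N[f]\le\mathcal R^*_N[f]\le\mathcal R^{\rm gr}_N[f].$$
A lower bound for $\mathcal R_N^*$ applies to every rule of selecting directions, including rules which know $f$ and plan all $N$ steps in advance.

It is known (see [13], [17]) that
$$\sigma_N[f]\le E_n[f]\quad\text{for } N\ge Cn^{d-1}. \tag{2}$$
The main theorem of [13] gives the same order for $\mathcal R_N^{\rm gr}[f]$ under the doubling condition $E_n[f]=O(E_{2n}[f])$. This condition excludes the Gevrey, analytic and entire rates, described by the classes
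$$\mathcal A^\alpha:=\{f:\ E_n[f]\le e^{-n^\alpha},\ n=0,1,\dots\},\qquad\alpha>0.$$
On these classes, (2) and [13, Remark 2] give
$$\sigma_N[f]\le C\exp\big(-cN^{\frac{\alpha}{d-1}}\big),\qquad \mathcal R_N^{\rm gr}[f]\le C\exp\big(-cN^{\frac\alpha{\alpha+d-1}}\big). \tag{3}$$
The gap in (3) could be caused by the proof, by the compass, or by the stagewise principle itself. Our main result decides between these possibilities.

**Theorem 1** *Let $\alpha>0$ and*
$$\gamma:=\frac{\alpha}{d-1+\min(\alpha,1)}.$$
*Then*
$$\sup_{f\in\mathcal A^\alpha}\mathcal R^*_N[f]=\exp\big(-N^{\gamma+o(1)}\big),\qquad N\to\infty,$$
*and the same relation holds for a single function $f\in\mathcal A^\alpha$. If $\alpha<1$, this function satisfies $\mathcal R_N^*[f]\ge\exp(-C(N\log N)^\gamma)$ for all large $N$.*

Thus for $\alpha\le1$ the second exponent in (3) is exact, and no other choice of directions improves it. For $\alpha=1$, accuracy $\delta$ is attained by $O(\log^{d-1}(1/\delta))$ jointly fitted waves, but it may require $\log^{d-o(1)}(1/\delta)$ stagewise steps.

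Let us place this among earlier results. Convergence of projection pursuit was proved by Jones [7]. Lower bounds for the pure greedy algorithm go back to DeVore and Temlyakov [4], and Klusowski and Siegel [10] found its worst exponent on the convex hull of a dictionary. Those bounds use dictionaries built for the purpose. For planar waves on the ball, Maiorov [12] estimated $\sigma_N$ from below on Sobolev classes by counting parameters. Such estimates cannot separate $\mathcal R^*_N$ from $\sigma_N$. The process (1) is also the Kaczmarz method for the Radon transform, studied by Hamaker and Solmon [6]. For the improvement of Kaczmarz-type methods by reordering, see Oswald and Zhou [16]. We know of no earlier estimate on $\mathcal A^\alpha$ that separates $\mathcal R_N^{\rm gr}$ from $\sigma_N$.

Theorem 1 follows from two statements valid for arbitrary rates of decay. Let $\mathcal V_m$ be the space of polynomials of degree $\le m$ orthogonal to all polynomials of lower degree. Its dimension is $\lambda_m=\binom{m+d-1}{m}\asymp (m+1)^{d-1}$.

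**Theorem 2** *Let $v_m$ be independent and uniformly distributed on the unit spheres of $\mathcal V_m$. For every $\epsilon\in(0,1)$ there is $C=C(d,\epsilon)$ such that the following holds almost surely. For all sufficiently large $n$, all $N$ with $\lambda_n\le N\le n^{1-\epsilon}\lambda_n$, and all square summable sequences $\rho_m\ge0$,*
$$\mathcal R_N^*\Big[\sum_m\rho_mv_m\Big]\ \ge\ n^{-CN/\lambda_n}\min_{n\le m\le 2n}\rho_m .$$

**Theorem 3** *For every $f\in\mathcal L^2(\mathcal B)$ and $n\ge2$,*
$$\mathcal R_N^*[f]\le E_n[f]\quad\text{for } N\ge Cn^d\log n .$$

Theorem 3 is the stagewise counterpart of (2). By Theorem 2, the exponent $d$ in it cannot be lowered.

In the disc we can follow the greedy rule itself, with no logarithmic loss and no restriction on $N$.

**Theorem 4** *Let $d=2$. For every sufficiently large even $n$ there is $v\in\mathcal V_n$ whose gridge process has only one branch and satisfies*
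$$\mathcal R^{\rm gr}_N[v]=\rho^N,\quad N=0,1,\dots,\qquad\text{where }\rho\ge e^{-C/n}.$$
*Consequently:*

*(a) for every $\alpha>0$, one has $-\log\sup_{f\in\mathcal A^\alpha}\mathcal R_N^{\rm gr}[f]\asymp N^{\alpha/(\alpha+1)}$ as $N\to\infty$;*

*(b) for a positive sequence $\varepsilon_n\downarrow0$, the estimate*
$$\sup\{\mathcal R^{\rm gr}_N[f]:\ E_n[f]\le\varepsilon_n\text{ for all }n\}=O(\varepsilon_{\lfloor cN\rfloor})$$
*holds for some $c>0$ if and only if $\varepsilon_n=O(\varepsilon_{2n})$.*

For $\alpha>1$ the exponent in (a) is smaller than $\gamma=\alpha/2$. In this range the compass is not the best guide.

The paper is organized as follows. In Section 0.2 a determinant shows that (1) can contract $\mathcal V_m$ quickly only if many angles between consecutive directions are close to zeros of the $m$-th Gegenbauer polynomial. In Section 0.3 we prove that one angle can serve only a few degrees in this way. Section 0.4 treats all sequences of directions at once and completes the lower estimates. Theorems 3 and 4 are proved in Sections 0.5 and 0.6.

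## 0.2 Splitting by degrees. Determinants

Let $u_m$ be the Gegenbauer polynomials orthonormal with respect to the probability density proportional to $(1-x^2)^{(d-1)/2}$ on $[-1,1]$. Put
$$c_m(x):=u_m(x)/u_m(1),\qquad k_{m,\theta}(\mathbf x):=u_m(\mathbf x\cdot\theta).$$
We use the following facts from [11], [17] and [13, Section 0.3]. The function $k_{m,\theta}$ is a unit vector of $\mathcal V_m$, and
$$\langle k_{m,\theta},k_{m,\varphi}\rangle=c_m(\theta\cdot\varphi),\qquad \int_{\mathcal S}\langle v,k_{m,\theta}\rangle^2\mu(d\theta)=\frac{\|v\|^2}{\lambda_m},\quad v\in\mathcal V_m. \tag{4}$$
The projector $P_\theta$ preserves $\mathcal V_m$, and acts there as the rank one projector onto $k_{m,\theta}$. Hence (1) acts on each $\mathcal V_m$ separately, by the contraction
$$T_m(\Theta):=(I-P_{\theta_{N-1}})\cdots(I-P_{\theta_0})\big|_{\mathcal V_m}.$$

In particular $E_n[f_j]\le E_n[f]$, which is the shrinkage property of [13]. By (4), a greedy step therefore lowers $\|f_j\|^2$ by at least $(\|f_j\|^2-E_n[f]^2)/\lambda_n$. This yields the following form of the estimate in [13]:
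$$\mathcal R^{\rm gr}_N[f]^2\le E_n[f]^2+e^{-(N-1)/\lambda_n}E_0[f]^2 ,\qquad N\ge1. \tag{5}$$
Taking $n\asymp N^{1/(\alpha+d-1)}$ gives the second bound in (3), uniformly on $\mathcal A^\alpha$.

When $\theta$ moves along a great circle with unit speed, $P_\theta|_{\mathcal V_m}$ is an operator-valued trigonometric polynomial of degree $\le2m$ and norm $1$. Bernstein's inequality gives
$$\|P_\theta'\|\le 2m,\qquad\|P_\theta''\|\le4m^2\qquad\text{on }\mathcal V_m. \tag{6}$$

Kahan [9] used the determinant to bound the speed of over-relaxation. Here every factor of $T_m$ has determinant zero. We recover a useful determinant by regarding each factor as a map between two consecutive hyperplanes.

**Lemma 1** *Let $0<\eta<1$. Suppose that $|c_m(\theta_{j-1}\cdot\theta_j)|<\eta$ for at most $\lambda_m/4$ indices $j$. Then at least $\lfloor\lambda_m/4\rfloor$ singular values of $T_m(\Theta)$ are not smaller than $\eta^{2N/\lambda_m}$.*

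Indeed, write $\lambda=\lambda_m$ and $k_j=k_{m,\theta_j}$, and let $H_j$ be the orthogonal complement of $k_j$ in $\mathcal V_m$. Let $A_j:H_{j-1}\to H_j$ be the restriction of $I-P_{\theta_j}$. Apart from one zero, the singular values of $T_m(\Theta)$ are those of $A:=A_{N-1}\cdots A_1$.

If $y$ is the projection of $k_j$ onto $H_{j-1}$, then $A_j^*A_j=I-y\otimes y$ and $1-\|y\|^2=\langle k_{j-1},k_j\rangle^2$. So the singular values of $A_j$ are
$$1,\ \dots,\ 1,\ |c_m(\theta_{j-1}\cdot\theta_j)|.$$
Whenever the last of these is below $\eta$, replace it by $1$ in the singular value decomposition of $A_j$. The new product $\tilde A$ is a contraction between spaces of dimension $\lambda-1$, and
$$|\det\tilde A|\ge\eta^N,\qquad b:=\operatorname{rank}(A-\tilde A)\le\lambda/4.$$
Number the singular values $s_i$ in decreasing order. Since none exceeds $1$, we have $s_i(\tilde A)^{\lambda-i}\ge\eta^N$. For $i\le\lambda/4$ it follows that $s_i(A)\ge s_{i+b}(\tilde A)\ge\eta^{2N/\lambda}$. ∎

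## 0.3 Small values of Gegenbauer polynomials. Lattice points

For $d\ge3$, let $\mathcal M_n$ be the set of even $m\in[n,2n]$. For $d=2$, let it be the set of $m\in[n,2n]$ with $m+1$ prime. In both cases $\#\mathcal M_n\ge cn/\log n$ for large $n$.

**Lemma 2** *For every $\epsilon>0$ there are $A$ and $n_0$ such that, for all $n\ge n_0$ and $x\in[-1,1]$,*
$$\#\{m\in\mathcal M_n:\ |c_m(x)|<n^{-A}\}\le n^\epsilon .$$

Exact common zeros of Legendre polynomials are the subject of a conjecture of Stieltjes; see [3], [8] for recent work. Mangoubi and Weller Kadets [14] bounded the number of polynomials sharing a zero by counting lattice points on a curve. We follow this idea, using the determinant method of Bombieri and Pila [1]. However, we need approximate zeros and uniformity in $x$, so we give a full proof.

By parity we may take $x=\cos t$ with $0\le t\le\pi/2$. Call the degrees counted in the lemma *exceptional*.

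If $d=2$, then $c_m(\cos t)=\frac{\sin (m+1)t}{(m+1)\sin t}$. Take $A=3$. For exceptional $m$, the number $t/\pi$ lies within $O(n^{-3})$ of a fraction $l/(m+1)$ with $0<l<m+1$. Two such fractions with different prime denominators are at least $(2n+1)^{-2}$ apart. Hence at most one degree is exceptional.

From now on let $d\ge3$, and put $\tau=d/2$ and $\nu=m+\tau$. Laplace's integral reads
$$c_m(\cos t)=\kappa\int_{-1}^1(\cos t+iy\sin t)^m(1-y^2)^{\tau-1}dy,\qquad\kappa=\kappa(d)>0. \tag{7}$$
For $t>0$ substitute $\zeta=\cos t+iy\sin t$, so that $(1-y^2)\sin^2t=1-2\zeta\cos t+\zeta^2$. Deform the chord from $e^{-it}$ to $e^{it}$ into two radii, whose contributions are conjugate. On the radius $\zeta=e^{it-s}$, $s>0$, we have
$$1-2\zeta\cos t+\zeta^2=-2i\zeta\sin t\,\sinh s\,\big(1+i\cot t\tanh(s/2)\big).$$
With $s=u/\nu$ this gives
$$c_m(\cos t)=\frac{2^\tau\kappa}{(\nu\sin t)^\tau}\operatorname{Im}\Big[e^{i\nu t-i\pi(\tau-1)/2}J\Big(\frac{\cot t}\nu,\frac1\nu\Big)\Big], \tag{8}$$
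where, with the principal branch of the power,
$$J(z,w):=\int_0^\infty e^{-u}\Big(\frac{\sinh uw}{w}\Big)^{\tau-1}\Big(1+iz\frac{\tanh(uw/2)}{w}\Big)^{\tau-1}du .$$
By dominated convergence, $J$ is $C^\infty$ near the origin of $\mathbb R^2$. Also $J(0,w)>0$, $J(0,0)=\Gamma(\tau)$ and $\partial_zJ(0,0)=\frac i2(\tau-1)\Gamma(\tau+1)$. Therefore, near the origin,
$$\Psi(z,w):=\arg J(z,w)=z\Psi_1(z,w),\qquad \Psi_1\in C^\infty,\qquad\Psi_1(0,0)=\frac{\tau(\tau-1)}2>0. \tag{9}$$
We need to know that this phase does not follow any algebraic curve too closely.

**Lemma 3** *For every $D$ there are $L\in\mathbb N$, $c>0$ and $b_0\ge1$ with the following property. Let $Q$ be a real polynomial of degree $\le D$ in each of two variables, with coefficient vector of length one. Let $0\le\omega\le1/b_0$. Then $\chi(z):=Q(z,\Psi(z,\omega z))$ satisfies $\max_{j<L}|\chi^{(j)}(0)|\ge c$.*

To see this, put $\psi(z)=\Psi(z,0)$ and $h(z)=J(z,0)/\Gamma(\tau)$. We first show that the Taylor series of $\psi$ is not algebraic over $\mathbb R(z)$.

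If $d$ is even, $h$ is a polynomial and $2i\psi=\log(h(z)/h(-z))$. By (9) this is the logarithm of a non-constant rational function. It has infinitely many branches, so it is not algebraic.

If $d$ is odd, put $a=(d-1)/2$. Hankel's integral [18, §6.12] says that
$$H^{(1)}_a(x)=\sqrt{2/(\pi x)}\,e^{i(x-a\pi/2-\pi/4)}h(1/x).$$
The formulas for the modulus and phase of this function [15, (10.18.8), (10.18.17)] give, as $z\to0+$,
$$\frac1{1-z^2\psi'(z)}=|h(z)|^2\sim\sum_{j\ge0}\frac{(2j-1)!!}{(2j)!!}\Big(\frac z2\Big)^{2j}\prod_{l=1}^j\big((d-1)^2-(2l-1)^2\big).$$
No factor vanishes, so the series has radius of convergence zero. Hence the Taylor series of $\psi$ diverges too. Since algebraic power series converge, it is not algebraic.

Now take $\omega=0$. The spaces of polynomials $Q$ for which $\chi$ vanishes to order $L$ decrease with $L$, and we have shown that their intersection is trivial. They are finite-dimensional, so one of them is trivial. Compactness of the set of normalized $Q$ and continuity in $\omega$ finish the proof of Lemma 3. ∎

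We return to Lemma 2. Fix an integer $D_0>2/\epsilon$, and take $L$, $b_0$ from Lemma 3 with $D=D_0$. Then choose $Z_0\in(0,1]$ small, $A$ large and $n_0$ large, in this order. Put $Z:=\cot t/n$.

*Case 1: $Z>Z_0$, including $t=0$.* Here $nt\le1/Z_0$. Define $g(X)$ for $1\le X\le2$ by (7) with $m=nX$, and let
$$\mathcal J(x):=\kappa\int_{-1}^1e^{ixy}(1-y^2)^{\tau-1}dy .$$
Then $g(X)-\mathcal J(ntX)=O(1/n)$ in $C^2[1,2]$. We have $\mathcal J(0)=1$ and $x\mathcal J''+d\,\mathcal J'+x\mathcal J=0$, so all zeros of $\mathcal J$ are simple. Hence $|g|+|g'|\ge c$ and $|g'|\le C$.

Between two exceptional values $m/n$ and $m'/n$ there is a point where $|g'|\le2n^{1-A}$. At this point $|g|\le n^{-A}+C|m-m'|/n$. Thus $|m-m'|\ge cn$, and there are $O(1)$ exceptional degrees.

*Case 2: $Z<n^{-3}$.* The argument of the bracket in (8) is $(m+1)\pi/2+O(1/n)$. Since $m$ is even, no degree is exceptional.

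*Case 3: $n^{-3}\le Z\le Z_0$.* By (8), for each exceptional $m$ there is an integer $l$ such that
$$y:=\pi l-\nu t+\frac{\pi(\tau-1)}2=\Psi\Big(\frac{\cot t}\nu,\frac1\nu\Big)+O(n^{\tau-A}). \tag{10}$$
In the coordinates $X=\nu/n\in[1,3]$ and $Y=y/Z$ this becomes
$$Y=F(X)+O(n^{\tau+3-A}),\qquad F(X):=\frac1X\Psi_1\Big(\frac ZX,\frac1{nX}\Big). \tag{11}$$
Each derivative of $F$ is bounded uniformly in $n$ and $t$.

Let $D\in\{1,D_0\}$ and $b:=\max(1,\cot t)\le n$. We claim that *the exceptional points whose abscissae lie in an interval of length $\ell=c_1b^{-2/D}$ belong to one algebraic curve of degree $\le D$*, provided that $c_1$ is small.

Put $R=(D+1)(D+2)/2$ and $S=RD/3$. For any $R$ such points, the determinant $\Delta$ with rows $(m^il^j)_{i+j\le D}$ is an integer. The change from $(m,l)$ to $(X,Y)$ is affine and triangular, so
$$|\Delta|=(nZ/\pi)^S\,|\det(X^iY^j)|.$$
Replace $Y$ by $F(X)$ using (11), and pass to divided differences in the rows. This gives
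$$|\Delta|\le Cb^S\big(\ell^{R(R-1)/2}+n^{\tau+3-A}\big).$$
Since $R(R-1)/D\ge S$, the right side is less than $1$ for small $c_1$ and large $A$. So all these determinants vanish. The matrix of monomials evaluated at our points has rank less than $R$, which proves the claim.

Suppose first that $\cot t\le b_0$, and take $D=1$. A bounded number of intervals cover $[1,3]$. By (9), $F''\ge c$ for large $n$. The abscissae are $1/n$-separated, so (11) shows that no three exceptional points are collinear. There are again $O(1)$ exceptional degrees.

Suppose now that $\cot t>b_0$, and take $D=D_0$. Then $O(n^{2/D_0})$ intervals cover $[1,3]$. It suffices to show that each contains fewer than $L$ exceptional abscissae.

Rewrite the equation of the curve in the variables $z=Z/X$ and $y=ZY$, multiply it by $z^{D}$, and normalize. We obtain an equation $Q(z,y)=0$ with $Q$ as in Lemma 3. Take $\omega=\tan t$, so that $1/\nu=\omega z$. By (10), $\chi(z)=O(n^{\tau-A})$ at the exceptional values of $z$. These values lie in $[0,Z_0]$ and are $(3n)^{-2}$-separated. If there were $L$ of them, the mean value theorem for divided differences would give
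$$\max_{j<L}|\chi^{(j)}(0)|\le CZ_0+Cn^{\tau+2L-A},$$
with $C$ independent of $Z_0$. For small $Z_0$ and large $A$ this contradicts Lemma 3. Lemma 2 is proved. ∎

## 0.4 Random targets. Lower estimates

We now prove Theorem 2. Take $A\ge d+2$ from Lemma 2, applied with $\epsilon/2$. Fix a large $n$ and an admissible $N$, and put
$$M:=\#\mathcal M_n,\qquad s:=n^{-2AN/\lambda_n}\le n^{-2d-4}.$$

First fix $\Theta\in\mathcal S^N$. By Lemma 2, there are at most $Nn^{\epsilon/2}$ pairs $(j,m)$ with $m\in\mathcal M_n$ and $|c_m(\theta_{j-1}\cdot\theta_j)|<n^{-A}$. So the hypothesis of Lemma 1, with $\eta=n^{-A}$, fails for at most
$$4Nn^{\epsilon/2}/\lambda_n\le4n^{1-\epsilon/2}\le M/2$$
degrees in $\mathcal M_n$. For each of the other degrees there is an orthogonal projector $\Pi_m$ in $\mathcal V_m$, of rank at least $\lambda_m/5$, such that
$$\|T_m(\Theta)v\|\ge s\|\Pi_mv\|,\qquad v\in\mathcal V_m.$$

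For a uniformly distributed unit vector $v\in\mathbb R^\lambda$, a projector $\Pi$ of rank $r$, and $\beta<1$, one has $\mathbb P(\|\Pi v\|^2\le\beta r/\lambda)\le(e\beta)^{r/2}$; see [2, Lemma 2.2]. For the degrees just described we obtain
$$\mathbb P\big(\|T_m(\Theta)v_m\|\le2s^2\big)\le(8s)^{\lambda_m/5}\le s^{\lambda_n/10}.$$
By independence,
$$\mathbb P\Big(\max_{m\in\mathcal M_n}\|T_m(\Theta)v_m\|\le2s^2\Big)\le s^{M\lambda_n/20}. \tag{12}$$

Next choose a net in $\mathcal S$ of mesh $s^2/(4nN)$ with at most $(CnN/s^2)^{d-1}\le s^{-3d}$ points. By (6), moving each $\theta_j$ to a nearest point of the net changes $T_m(\Theta)$ by at most $s^2$ in norm, for all $m\le2n$. We sum (12) over all sequences from the net. Since $N=o(M\lambda_n)$,
$$\mathbb P\Big(\inf_{\Theta\in\mathcal S^N}\max_{m\in\mathcal M_n}\|T_m(\Theta)v_m\|<s^2\Big)\le s^{M\lambda_n/20-3dN}\le s\le n^{-2d-4}.$$
There are $O(n^d)$ admissible values of $N$ for each $n$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For $f=\sum\rho_mv_m$ we have
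$$\|f_N\|^2=\sum_m\rho_m^2\|T_m(\Theta)v_m\|^2,$$
and Theorem 2 follows with $C=4A$. ∎

Let us deduce the lower estimates of Theorem 1. Fix a realization of $(v_m)$ for which Theorem 2 holds for all rational $\epsilon$, and put
$$f=\sum_{m\ge1}\rho_mv_m,\qquad\rho_m^2=e^{-2(m-1)^\alpha}-e^{-2m^\alpha}.$$
Then $E_n[f]=e^{-n^\alpha}$, and $\rho_m\ge e^{-2m^\alpha}$ for large $m$.

If $\alpha<1$, take $n=\lceil(N\log N)^{1/(\alpha+d-1)}\rceil$. Then $N/\lambda_n\asymp n^\alpha/\log n$, and Theorem 2 gives
$$\mathcal R^*_N[f]\ge e^{-Cn^\alpha}\ge\exp\big(-C'(N\log N)^\gamma\big).$$

If $\alpha\ge1$, take $n=\lceil N^{1/(d-2\epsilon)}\rceil$ with $\epsilon<1/2$. Then $N/\lambda_n\asymp n^{1-2\epsilon}$, and again $\mathcal R^*_N[f]\ge e^{-Cn^\alpha}$. Since $\epsilon$ is arbitrarily small, $\mathcal R^*_N[f]\ge\exp(-N^{\alpha/d+o(1)})$.

## 0.5 Nodal directions. Finite termination

**Lemma 4** *For $m\ge1$ and every $v\in\mathcal V_m$ there is a sequence $\Theta$ of length $O(\lambda_m\log(m+1))$ with $T_m(\Theta)v=0$.*

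The plan is to protect one wave in $v$, make the remainder small, and then use the protected wave to cancel the remainder exactly.

Write $\lambda=\lambda_m$ and $k_\theta=k_{m,\theta}$, and assume $v\ne0$. By (4), after rescaling $v$ we have, for some $\varphi\in\mathcal S$,
$$v=k_\varphi+e,\qquad e\in H:=\mathcal V_m\cap k_\varphi^\perp,\qquad\|e\|^2\le\lambda.$$
Consider the nodal set $\mathcal Z:=\{\theta:c_m(\theta\cdot\varphi)=0\}$. We claim that
$$\max_{\theta\in\mathcal Z}\langle w,k_\theta\rangle^2\ge\|w\|^2/\lambda,\qquad w\in H. \tag{13}$$
The average of $\langle w,k_\theta\rangle^2$ over the parallel $\theta\cdot\varphi=x$ is a polynomial in $x$ of degree $\le2m$, and it vanishes at $\pm1$. The distribution of $\theta\cdot\varphi$ has density proportional to $(1-x^2)^{(d-3)/2}$. The Gauss–Lobatto rule for this density, with nodes at $\pm1$ and at the zeros of $u_m$, has positive weights of sum one and is exact up to degree $2m+1$. Applying it to the integral in (4) proves (13).

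A step with direction in $\mathcal Z$ leaves $k_\varphi$ unchanged and preserves $H$. By (13), the best such step multiplies $\|e\|^2$ by at most $1-1/\lambda$. So for any fixed $C_1$, we can achieve
$$\|e\|\le(2m)^{-C_1} \tag{14}$$
in $O(\lambda\log(m+1))$ steps.

Choose $\theta_1,\dots,\theta_{\lambda-1}\in\mathcal Z$ so that the vectors $k_j=k_{\theta_j}$ span a parallelepiped of maximal volume in $H$. By (13) they form a basis. By Cramer's rule, each $k_\theta$ with $\theta\in\mathcal Z$ has coordinates at most $1$ in modulus in this basis. Thus (13) gives $\|w\|\le\sqrt\lambda\sum_j|\langle w,k_j\rangle|$ on $H$. Hence the map $K:\mathbb R^{\lambda-1}\to H$ with columns $k_j$ satisfies $\|K^{-1}\|\le\lambda$.

Let $g(t)=c_m(\cos t)$, and let $\vartheta_j$ be the angle between $\theta_j$ and $\varphi$. The Gegenbauer equation $g''+d\cot t\,g'+m(m+d)g=0$ shows that
$$\big(g'(t)^2+m(m+d)g(t)^2\big)\sin^{2d}t$$
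does not decrease on $(0,\pi/2]$. Also $g\ge1/2$ on $[0,1/m]$, by Bernstein's inequality. Using the symmetry about $\pi/2$, we obtain $|g'(\vartheta_j)|\ge cm^{-d}$.

Now move $\theta_j$ along its meridian through the angle $t_j$. Let $T(\mathbf t)$ be the operator of the $\lambda-1$ steps in the resulting directions. Put $\Phi(\mathbf t)=\Pi T(\mathbf t)k_\varphi$, where $\Pi$ is the projector onto $H$.

The coefficients $\mathbf b$ subtracted from $k_\varphi$ in these steps solve
$$(I+G(\mathbf t))\mathbf b=\big(g(\vartheta_j+t_j)\big)_j,$$
where $G(\mathbf t)$ is the strictly lower triangular part of the Gram matrix of the moved vectors. Therefore $\Phi(0)=0$, and
$$U:=\Phi'(0)=-K\,(I+G(0))^{-1}\operatorname{diag}\big(g'(\vartheta_j)\big),\qquad\|U^{-1}\|\le Cm^d\lambda^2 .$$
By (6), $\|\Phi(\mathbf t)-U\mathbf t\|\le2m^2\lambda|\mathbf t|^2$.

Let $\Lambda\le(2m)^C$ bound both $\|U^{-1}\|$ and $2m^2\lambda$. Choose $C_1$ in (14) so that $\|e\|\le1/(4\Lambda^3)$. Then the continuous map
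$$\mathbf t\mapsto-U^{-1}\big(\Phi(\mathbf t)-U\mathbf t+\Pi T(\mathbf t)e\big)$$
sends the ball $|\mathbf t|\le1/(2\Lambda^2)$ into itself. By Brouwer's theorem it has a fixed point, at which $\Pi T(\mathbf t)(k_\varphi+e)=0$. The residual is now a multiple of $k_\varphi$, and one step in the direction $\varphi$ removes it. ∎

To prove Theorem 3, apply Lemma 4 successively to the components of degrees $1,\dots,n$ of the current residual. The constant term disappears at the first step. A component that has been removed stays zero, and the components of degree above $n$ do not grow. The total number of steps is $O(n^d\log n)$. ∎

On $\mathcal A^\alpha$, Theorem 3 gives $\mathcal R^*_N[f]\le\exp(-c(N/\log N)^{\alpha/d})$ for large $N$. This is the upper estimate of Theorem 1 for $\alpha>1$. For $\alpha\le1$ the upper estimate follows from (5). The proof of Theorem 1 is complete. ∎

## 0.6 Rotating residuals in the disc

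Let $d=2$, let $n$ be even, and put $q=n+1$. We shall find $v\in\mathcal V_n$ which one greedy step turns into a rotated multiple of itself.

Parametrize a direction by $y$, equal to $q$ times its polar angle, and write $k_y$ for the corresponding unit wave in $\mathcal V_n$. Then
$$\langle k_y,k_{y'}\rangle=D(y-y'),\qquad D(y):=\frac{\sin y}{q\sin(y/q)}.$$
The kernel $D$ has period $\pi q$. As $q\to\infty$ it converges to $\operatorname{sinc}y=\sin y/y$, locally uniformly together with its derivatives. For $0<\rho<1$ and $\phi>0$, put
$$v=\sum_{j\ge0}\rho^jk_{j\phi},\qquad a(y):=\langle v,k_y\rangle=\sum_{j\ge0}\rho^jD(y-j\phi).$$
The compass of $v$ is $a^2$. Suppose that
$$a(0)=1,\qquad|a(y)|<1\quad\text{for }y\notin\pi q\mathbb Z. \tag{15}$$
Then the greedy step must subtract $k_0$, and it leaves $\rho$ times a rotation of $v$. By rotation invariance, $\mathcal R^{\rm gr}_N[v]=\rho^N\|v\|$. So it suffices to obtain (15) with $\rho\ge e^{-C/n}$.

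*Parameters.* Let $\phi_0\in2\pi\mathbb N-\pi/2$ be a large absolute constant, and set
$$r=\lfloor\pi q/\phi_0\rfloor,\qquad\phi=\frac{\pi q+Y}{r},\qquad\rho^r=\frac t{\phi_0}.$$
Here $(t,Y)$ ranges over a closed disc $\Omega\subset(0,\infty)\times(-\pi,0)$, chosen below independently of $\phi_0$ and $q$. Then $\rho\ge e^{-C/n}$, and $\phi\to\phi_0$ as $q\to\infty$. In what follows the $O$-constants do not depend on $\phi_0$, and $o(1)$ refers to $q\to\infty$ with $\phi_0$ fixed. All estimates are uniform on $\Omega$.

Suppose that $j$ runs through at most $r$ consecutive integers starting from $j_0$, and that all the points $y-j\phi$ are at distance at least $u\ge1$ from $\pi q\mathbb Z$. Then
$$\sum_j\rho^jD^{(p)}(y-j\phi)=O(\rho^{j_0}/u),\qquad p=0,1,2. \tag{16}$$
This follows by Abel summation. The partial sums of $e^{ij\phi}$ are bounded, because $e^{i\phi}\to-i$. The function $1/(q\sin(y/q))$ and its first two derivatives are $O(1/u)$ at the points involved, and they are monotone between consecutive multiples of $\pi q/2$.

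Any $r$ consecutive points $j\phi$ are $\phi$-separated modulo $\pi q$. By (16), a block of $r$ consecutive terms starting from $j_0$ therefore contributes $O(\rho^{j_0})$ to $a^{(p)}(y)$. Let $j\in[0,r)$ be an index for which $j\phi$ is nearest to $y$ modulo $\pi q$. We conclude that
$$a^{(p)}(y)=\rho^jD^{(p)}(y-j\phi)+O(1/\phi_0),\qquad p=0,1,2. \tag{17}$$

*The equations $a(0)=1$, $a'(0)=0$.* The term $j=0$ contributes $1$ to $a(0)$ and $0$ to $a'(0)$. By (16) we may let $q\to\infty$ term by term in the range $1\le j<r/2$. Up to $o(1)$, this range contributes, respectively,
$$\sum_{j\ge1}\operatorname{sinc}(j\phi_0)=-\frac{\pi}{4\phi_0},\qquad-\sum_{j\ge1}\operatorname{sinc}'(j\phi_0)=\frac{\log2}{2\phi_0}+O(\phi_0^{-2}).$$
The term $j=r$ contributes $(t/\phi_0)D^{(p)}(-Y)$. The other terms with $r/2\le j<3r/2$ give $O(\rho^{r/2}/\phi_0)$, and those with $j\ge3r/2$ give $O(\rho^{3r/2})$. Hence
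$$\phi_0\big(a(0)-1,\ a'(0)\big)=\Big(t\operatorname{sinc}Y-\frac\pi4,\ \frac{\log2}2-t\operatorname{sinc}'Y\Big)+O(\phi_0^{-1/2})+o(1). \tag{18}$$

On $(-\pi,0)$ the function $(\log\operatorname{sinc})'$ decreases from $+\infty$ to $0$, with negative derivative. So the main term of (18) has a zero in $(0,\infty)\times(-\pi,0)$. Its Jacobian there is $-t\operatorname{sinc}^2Y\,(\log\operatorname{sinc})''(Y)\ne0$. Let $\Omega$ be a small disc around this zero. By stability of the topological degree, the left side of (18) vanishes at some point of $\Omega$ when $\phi_0$, and then $q$, are large. Fix such a point.

*The inequality in (15).* Suppose that $|a(y)|\ge1$. For large $q$ we have $|D|\le0.9$ at distance $\ge1$ from $\pi q\mathbb Z$. So (17) shows that $\rho^j>1/2$ and, after a shift by a period, $|y-j\phi|\le1$. On $[-1,1]$ we have $\operatorname{sinc}>0.8$ and $\operatorname{sinc}''<-0.23$. By (17), $a>0$ and $a''\le-1/10$ on $[j\phi-1,j\phi+1]$.

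If $j=0$, strict concavity and the equations just solved force $y=0$.

If $j\ge1$, then $a'(j\phi)=O(1/\phi_0)$, and therefore
$$a(y)\le a(j\phi)+O(\phi_0^{-2}). \tag{19}$$
Since $a(0)=1$,
$$a(j\phi)=\rho^j\Big(1+\sum_{l=1}^jw_l\sin l\phi\Big),\qquad w_l:=\frac{\rho^{-l}}{q\sin(l\phi/q)}.$$
The inequality $\rho^j>1/2$ means that $j\log(1/\rho)<\log2$. For large $\phi_0$ it also gives $j\phi/q\le1/2$. Since $x\cot x>0.9>\log 2$ on $(0,1/2]$, logarithmic differentiation shows that $w_l$ decreases for $1\le l\le j$. Put $w_l=0$ for $l>j$.

The sums $S_l=\sin\phi+\dots+\sin l\phi$ satisfy $|S_l|\le2$. For fixed $l=1,2,\dots$ their limits form the periodic sequence $-1,-1,0,0,\dots$. Moreover, $w_1=1/\phi_0+o(1)$, and $w_l\le1/(l\phi_0)+o(1)$ for fixed $l$. Thus
$$\sum_{l}w_l\sin l\phi=\sum_l(w_l-w_{l+1})S_l\le-w_1+w_3+2w_{11}+o(1)\le-\frac{0.4}{\phi_0}.$$
Now (19) gives $a(y)\le1-0.4/\phi_0+O(\phi_0^{-2})<1$, a contradiction. This proves (15). After normalizing $v$, we have the first statement of Theorem 4.

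*Consequences.* Given a majorant $(\varepsilon_k)$ and a large $n$, take the normalized $v$ of degree $n$ or $n-1$, whichever is even. The function $f=\varepsilon_nv$ satisfies $E_k[f]\le\varepsilon_k$ for all $k$, and
$$\mathcal R_N^{\rm gr}[f]\ge\varepsilon_ne^{-CN/n}. \tag{20}$$
For (a), take $n\asymp N^{1/(\alpha+1)}$ in (20) and in (5). For the necessity in (b), take $N=\lceil2n/c\rceil$ in (20), which gives $\varepsilon_n=O(\varepsilon_{2n})$. The sufficiency is [13, Theorem 1 and Remark 1], where the constants depend only on the majorant. ∎

**Remark 1.** Theorem 2 also holds for the polynomial gridge process of [13], in which the profile at step $j$ has degree $\le j$. On $\mathcal V_m$ this restriction only deletes the first $m$ factors of $T_m$, and the proof is unchanged.

**Remark 2.** A fixed learning rate does not remove the obstruction. Replace $P_{\theta_j}$ in (1) by $\omega P_{\theta_j}$ with $0<\omega<1$. Then $T_m$ is a contraction with determinant $(1-\omega)^N$, so half of its singular values are at least $(1-\omega)^{2N/\lambda_m}$. The argument of Section 0.4 applies without Lemma 2.

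**Remark 3.** Two questions remain. We do not know whether the logarithm in the last statement of Theorem 1 is needed. For $d\ge3$ and $\alpha>1$, the exponent of the greedy rule itself lies between $\alpha/(\alpha+d-1)$ and $\alpha/d$, and Theorem 4 suggests that the former value is correct.
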